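# Sublinear Implies Logarithmic: The Possible Costs of Exogenous Information in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exogenous MDP, $k$ relevant state factors are hidden among $d$, and the others evolve independently of the agent. When the relevant factors form a tabular MDP, the extra factors are known to cost only $\log d$ in sample complexity. We ask which costs are possible when the relevant factors come from an arbitrary class of environments, with no Markov, tabular or reachability assumption. The answer has two gaps. A sublinear dependence on $d$ can always be improved to $\log d$, and a sublogarithmic dependence can always be removed. Above linear, every real exponent up to $k$ occurs, so the possible exponents are exactly $\{0\}\cup[1,k]$. The main gap comes from a black-box reduction that executes only endogenous policies. The reduction also gives polynomial online sample complexity, logarithmic in $d$, when the relevant factors form a factored MDP or belong to a model class with bounded coverability.

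## 1 Introduction

An agent usually observes many more variables than its task requires. Efroni et al. (2022a) isolated this difficulty in the *Exogenous MDP* (ExoMDP). There, an unknown set of $k$ out of $d$ factors carries the rewards and the effects of the actions, and the remaining factors follow an unrelated process. They set out to find a sample complexity sublinear in $d$, and obtained one that is logarithmic.

Their algorithm covers all $S^k$ endogenous states by dynamic programming. It therefore does not tell us whether the logarithm comes from tabular MDPs or from exogenous factors themselves. For other endogenous dynamics, such as large structured MDPs or partially observed systems, the generic method is to try all $\binom dk$ sets of factors. Some class might conceivably pay $\log^2 d$, another $\sqrt d$, and a third $d^{3/2}$. This suggests a question:

> *Over all classes of environments, how can the cost of exogenous information grow with the number of factors?*

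**Our contributions.** Up to factors polynomial in the other problem parameters, the rates $\log^2d$ and $\sqrt d$ never occur, while $d^{3/2}$ does. Our main result is a reduction, Lineup. It takes any learner that beats a linear threshold at a *single* dimension $d_0$, and produces a learner with logarithmic dependence at *every* dimension. We also prove a gap between constant and logarithmic cost, construct classes with every exponent in $[1,k]$, and extend the logarithmic guarantee to two standard families of large MDPs.

## 2 Overview of Results

### 2.1 Exogenous Extensions of General Environments

Fix a horizon $H$, an action set $[A]$ with $A\ge2$, a finite reward set $\mathcal R\subset[0,1]$, and an alphabet $[S]$. A *$k$-factor environment* $M$ emits $x_1\in[S]^k$. After action $a_h$ it emits $(r_h,x_{h+1})$, whose law may depend on the whole episode so far. At step $H$ it emits only $r_H$. We assume $\sum_h r_h\le1$. Policies may be randomized and history-dependent. We write $V(\pi)$ for the expected return and $V^\star$ for its maximum.

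A *$d$-factor extension* of $M$ places these $k$ factors, in an unknown order, at an unknown set $I_\star\subseteq[d]$. The other factors are *exogenous*. Their joint trajectory is drawn afresh in each episode from an arbitrary unknown law, independently of everything else. This leaves $V^\star$ unchanged. A policy is *endogenous* if it reads no exogenous factor of the current episode. After rescaling rewards, the ExoMDP is the case in which $M$ is an MDP and the exogenous law is Markov.

**Definition 1.** Let $\mathcal M$ be a class of $k$-factor environments. Then $N(d,\epsilon)$ is the least number of episodes after which some learner, in every $d$-factor extension of every $M\in\mathcal M$, returns an $\epsilon$-optimal policy with probability at least $9/10$.

Throughout, $d\ge\max(2,k)$ and $\epsilon,\delta\in(0,1)$.

### 2.2 Challenges of a Black-Box Reduction

- **(C1) Learnability of $\mathcal M$ is not enough.** Suppose the endogenous factor displays a long password, which the agent is paid to repeat. This is trivial when $d=1$. If each exogenous factor displays another password, it takes $\Omega(d)$ episodes.
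- **(C2) Candidates demand different experiments.** Running a learner once for each candidate set of factors is too expensive. Reweighting one run to imitate another can have exponential variance.
- **(C3) There is no structure to test.** Without states or value functions, evidence that a factor is endogenous must come from the given learner itself.

### 2.3 Main Result

Importance weighting always achieves $\log d$ if a prefactor exponential in the horizon is allowed, so the question concerns polynomial prefactors. Fix $k$, and consider a family $(\mathcal M_B)_{B\ge1}$ of classes with $H\ln(A|\mathcal R|)\le\mathrm{poly}(B)$. The alphabets and the sizes of the classes are unrestricted. The family *admits the rate* $g$ if
$$N(d,\epsilon)\le\mathrm{poly}(B,1/\epsilon)\cdot g(d)\qquad\text{for all }B,d,\epsilon .$$

**Corollary 1 (Classification).**

1. A family that admits $d^\alpha$ for some $\alpha<1$ admits $\log d$.
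2. A family that admits $(\log d)^\alpha$ for some $\alpha<1$ admits the constant rate. Some families admit $\log d$ but not the constant rate.
3. As the family varies, the finite values of $\inf\{\alpha\ge0:\text{the family admits }d^\alpha\}$ are exactly $\{0\}\cup[1,k]$.

### 2.4 Our Approach: A Lineup of Decoys

In $n$ episodes, a learner's actions carry at most $nH\ln A$ nats. If it is shown many more blocks of factors than this, its behavior says almost nothing about a typical block. We run the learner on a lineup of *decoys*, which are recordings from other episodes. Exponential weights adjusts the decoys until a recording of any candidate block would go unnoticed.

Afterwards we compute, for every candidate, how the learner would have reacted to that block's *live* values. If no candidate makes a difference, our run was nearly as good as one with the true block in the lineup. Otherwise some live block behaves differently from its own recording, and we extract an endogenous factor from it. This second case can occur at most $k$ times.

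### 2.5 Organization

Section 3 presents Lineup, and Section 4 states the formal results. Sections 5 and 6 discuss related work and open problems. The remaining proofs are in the appendices.

### 2.6 Preliminaries

Let $b=H\ln A$ and $n_\epsilon=\lceil24/\epsilon^2\rceil$. We use the following consequence of the Azuma–Hoeffding inequality. The average return of $n_\epsilon$ episodes exceeds the average value of the executed policies by more than $\epsilon/4$ with probability at most $e^{-3}<1/20$. The same holds for the lower tail.

A *strategy* is a rule for acting over several episodes, defined on all inputs, including impossible ones. Let a transcript $y$ record the actions, the rewards, and a set of factors that includes all those the strategy sees. Its probability factors as
$$\mathbb P(y)=\kappa(y)\lambda(y).\tag{1}$$
Here $\kappa(y)$ is the probability that the environment produces the recorded factors and rewards when the recorded actions are played. The term $\lambda(y)\le1$ is the probability that the strategy chooses those actions when fed those factors and rewards.

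For two strategies with transcript laws $P=\kappa\lambda$ and $P'=\kappa\lambda'$,
$$\mathbb E_{Y\sim P}\Big(1-\frac{\lambda'(Y)}{\lambda(Y)}\Big)_+=\sum_y\big(P(y)-P'(y)\big)_+=\mathrm{TV}(P,P').\tag{2}$$
So one run gives a bounded, unbiased estimate of its distance from a run that was never performed.

## 3 Learning a Policy or Certifying a Factor: Lineup

### 3.1 Warm-Up: A Learner Cannot Attend to Many Inputs

**Lemma 1.** Let $\sigma$ be uniform on $\{0,1\}^m$, and let $Y$ be the transcript of an $n$-episode strategy that depends on $\sigma$. Let $\tau_j$ be the total variation distance between the laws of $Y$ given $\sigma_j=0$ and given $\sigma_j=1$. Then $\frac1m\sum_j\tau_j\le\sqrt{2bn/m}$.

**Proof.** Let $Q=A^{-nH}\kappa$ be the transcript law under uniformly random actions. By (1), $\mathbb P(y\mid\sigma)\le e^{bn}Q(y)$. Hence the mutual information satisfies
$$\mathrm{MI}(\sigma;Y)\le\mathbb E_\sigma\mathrm{KL}\big(\mathbb P(\cdot\mid\sigma)\,\|\,Q\big)\le bn .$$
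The bits are independent, so $\sum_j\mathrm{MI}(\sigma_j;Y)\le\mathrm{MI}(\sigma;Y)$. Pinsker's inequality gives $\mathrm{MI}(\sigma_j;Y)\ge\tau_j^2/2$, and Cauchy–Schwarz finishes the proof. ∎

The lemma averages over the other bits, and it must: a strategy that plays their parity is sensitive to each one. The algorithm has to compute this average without knowing the law of the decoys. It does so by giving each slot two decoys and choosing between them with a fair bit.

### 3.2 Lineup: Overview and Main Guarantee

Suppose $I\subseteq I_\star$ has already been certified. Let $\mathscr J$ be the collection of subsets of $[d]\setminus I$ of size $k-|I|$. It contains $J_\star=I_\star\setminus I$.

A *table* lists the values of some factors over $n$ episodes. A *replay* is a table $D$ of all $d$ factors from $n$ fresh episodes in which action 1 is always played. We write $D[J]$ for its columns in $J$, in increasing order, and $\rho_J$ for the law of those columns in one such episode.

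The algorithm samples from *decoy laws* $(\mu_J)_{J\in\mathscr J}$, which must satisfy
$$\mathrm{TV}\big(\mu_{J_\star}^{\otimes n},\rho_{J_\star}^{\otimes n}\big)\le1/10.\tag{3}$$
For the main theorem, $\mu_J=\rho_J$.

**Definition 2.** Consider a learner $\mathsf L$ with $m$ slots that is told labels $J_1,\dots,J_m\in\mathscr J$. At each step it sees the reward, the factors in $I$, and $k-|I|$ further values per slot. We call $\mathsf L$ an *$(n_0,\epsilon)$-lineup learner* if the following holds. Whenever some slot $i$ has label $J_\star$ and shows the live factors $J_\star$, and every other slot $j$ shows independent draws from $\mu_{J_j}$, it returns after $n_0$ episodes an $\epsilon$-optimal policy for this environment with probability at least $9/10$.

We always let $\mathsf L$ execute its returned policy for $n_\epsilon$ more episodes, so a run lasts $n=n_0+n_\epsilon$ episodes.

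A *splice* is a map $c:J\to\{0,2,3,\dots,k+1\}$ with $J\in\mathscr J$. Given tables $D^0,\dots,D^{k+1}$, let $D[c]$ be the table whose column $j\in J$ is taken from $D^{c(j)}$. Let $K(c)=c^{-1}(0)$, and let $c'$ be $c$ with the value $0$ replaced by $1$.

---

**Algorithm 1: Lineup$(I,\mathsf L,\mu,\delta)$.** Let $T=\lceil c_0k^3\ln(d/\delta)\rceil$ for a large absolute constant $c_0$.

**Phase I: Lineups.** For $t=1,\dots,T$:

1. Set $p_t(J)\propto\exp\big(\sum_{s<t}g_s(J)\big)$. A *decoy* is a pair $(J,v)$ with $J\sim p_t$ and $v\sim\mu_J^{\otimes n}$. Draw $2m$ independent decoys $U_j^0,U_j^1$ for $j\in[m]$. Draw $\sigma\in\{0,1\}^m$ and $i\in[m]$ uniformly.
2. Run $\mathsf L$ for $n$ real episodes with $U_j^{\sigma_j}$ in slot $j$. Let $D^0$ be the table of all $d$ real factors, and let $Y$ consist of $D^0[I]$, the actions and the rewards. Let $\pi_t$ be the uniform mixture of the last $n_\epsilon$ policies executed, each with its decoy values hard-wired.
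3. For a labeled table $u$, let $\bar\lambda(y;u)$ be the action probability of $\mathsf L$ with $u$ in slot $i$, averaged over $(\sigma_j)_{j\ne i}$. Define
$$f_t(u)=\Big(1-\frac{\bar\lambda(Y;u)}{\bar\lambda(Y;U_i^{\sigma_i})}\Big)_+ .$$
4. Collect replays $D^1,\dots,D^{k+1}$. For each $J$ and each splice $c$ on $J$, set $\Delta_t(c)=f_t(J,D[c])-f_t(J,D[c'])$.
5. For each $J$, set $g_t(J)=f_t(J,v_J)$, where $v_J\sim\mu_J^{\otimes n}$ is independent of steps 1–3. If $\mu=\rho$, take $v_J=D^1[J]$.

**Phase II: Selection.**

6. Choose a splice $c$ maximizing $\frac1T\sum_t\Delta_t(c)-\frac{|K(c)|}{10k}$. If $K(c)\neq\varnothing$, **return** $K(c)$.
7. Otherwise draw $\lceil c_0\ln(2/\delta)\rceil$ of the policies $\pi_t$ uniformly at random. Estimate their values to within $\epsilon/4$ by rollouts, with total failure probability at most $\delta/4$. **Return** the best.

---

**Proposition 1.** Suppose that $I\subseteq I_\star$, that (3) holds, and that $\mathsf L$ is an $(n_0,\epsilon)$-lineup learner with $m\ge800bn$ slots. Then Lineup executes only endogenous policies. With probability at least $1-\delta$, it returns either a nonempty subset of $I_\star\setminus I$ or an endogenous $2\epsilon$-optimal policy. Apart from sampling decoys, it uses $(k+2)nT+O(\epsilon^{-2}\log^2(2/\delta))$ episodes.

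The proof is in Appendix A. The full reduction starts from $I=\varnothing$ and adds each returned set to $I$. It returns a policy within $k+1$ calls.

## 4 Main Result: The Possible Costs of Exogenous Information

**Theorem 1 (Sublinear implies logarithmic).** Let $\mathcal M$ be any class of $k$-factor environments. Suppose that for some $d_0$, the number $n=N(d_0,\epsilon)+n_\epsilon$ satisfies
$$k\lceil800\,bn\rceil\le d_0 .$$
Then for every $d$ and $\delta$ there is a learner that uses
$$O\big(k^5\,b\,n^2\,\log d\,\log^2(2/\delta)\big)$$
episodes. With probability at least $1-\delta$, it executes only endogenous policies and returns an endogenous $2\epsilon$-optimal policy.

**Proof.** Take $m=\lceil800bn\rceil$ and $\mu=\rho$, so that each decoy costs one replay. A lineup has $|I|+m(k-|I|)\le mk\le d_0$ columns. Pad it to $d_0$ columns with constants. In the situation of Definition 2, the result is a $d_0$-factor extension of the true environment. A learner attaining $N(d_0,\epsilon)$ is therefore a lineup learner, even though it ignores the labels. Apply Proposition 1 to each call with confidence parameter $\delta/(k+1)$. Phase I costs at most $(k+1)(2m+k+2)nT$ episodes in total, and step 7 is executed once. ∎

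The bound involves neither $S$ nor the size of $\mathcal M$. The second gap is equally general (Appendix B).

**Theorem 2 (Sublogarithmic implies constant).** Suppose that for some $d_0$, the number $n=N(d_0,\epsilon)+n_\epsilon$ satisfies $k(A|\mathcal R|)^{5Hn}\le d_0$. Then $N(d,2\epsilon)=O(n)$ for every $d$. This is achieved by a learner that reads no factor at all.

The remaining exponents occur already for $H=1$ and binary rewards (Appendix C).

**Theorem 3 (Attainable rates).**

(a) For every $k$ there is a class with $H=1$ and $S=A=2$ such that $N(d,\epsilon)=O(\epsilon^{-1}\log d)$, and $N(d,\epsilon)\ge\log_2(0.9d)$ for $\epsilon<1/4$.

(b) Let $\alpha\in[1,k]$ be real, and let $B$ be an integer with $2^B\ge2k$. There is a class with $H=1$ and $\ln A\le k(B+1)$ such that $N(d,\epsilon)\le2d^\alpha+3Bd$ for all $d$ and $\epsilon$, while
$$N(d,\epsilon)\ge0.9\,(2k)^{-k}d^\alpha-2\qquad\text{for }2k\le d\le2^B\text{ and }\epsilon<1/2 .$$

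With $\alpha=1$, part (b) shows that the sublinear hypothesis of Theorem 1 cannot be relaxed to a linear one.

**Proof of Corollary 1.** If $N(d,\epsilon)\le\mathrm{poly}(B,1/\epsilon)\,d^\alpha$ with $\alpha<1$, the hypothesis of Theorem 1 holds for some $d_0\le\mathrm{poly}(B,1/\epsilon)$. Then $n$ is polynomial too, which proves part 1. Likewise, the rate $(\log d)^\alpha$ gives the hypothesis of Theorem 2 with $\log d_0$ and $n$ polynomial. Together with Theorem 3(a), this proves part 2.

For part 3, suppose the infimum is finite, so that $N(k,\epsilon)$ is polynomial. Run the $k$-factor learner twice on each $k$-subset, and compare the outputs by rollouts. This gives the rate $d^k\log d$, so the infimum is at most $k$. Part 1 excludes $(0,1)$, and Theorem 3 attains $0$ and every value in $[1,k]$. ∎

Finally, we place two families of large MDPs on the logarithmic side of the gap (Appendix D). An MDP has *coverability* at most $C$ if $\sum_{x,a}\sup_\pi\mathbb P_\pi(x_h=x,a_h=a)\le C$ for all $h$ (Xie et al., 2023). It is *factored with in-degree $q\geq1$* if two conditions hold:

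- Its initial factors are independent.
- Given $(x_h,a_h)$, the reward and the next factors are independent, and the law of each depends only on $h$, $a_h$ and a fixed set of at most $q$ current factors.

**Theorem 4 (Large endogenous MDPs).** Let $\mathcal M$ be a finite class of MDPs, and let $\Lambda=\ln(2|\mathcal M|)$.

(a) If every member has coverability at most $C$, then
$$N(d,\epsilon)\le\widetilde O\Big(\mathrm{poly}(k)\cdot\frac{H^2C\,\Lambda\,(\Lambda+\log d)}{\epsilon^2}\Big),$$
where $\widetilde O$ hides logarithmic factors that do not involve $d$.

(b) If every member is factored with in-degree $q$, the same bound holds with $C=(kS)^{2q}A$. For the infinite class of all such MDPs,
$$N(d,\epsilon)\le\mathrm{poly}\big((kS)^q,A,H,|\mathcal R|,1/\epsilon\big)\log d .$$

In both parts the class describes only the endogenous factors. For bounded in-degree, part (b) replaces the $S^k$ of the tabular guarantee by a polynomial in $k$ and $S$.

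## 5 Related Work

**Reinforcement learning with exogenous information.** The closest work is Efroni et al. (2022a), who prove a $\log d$ bound for tabular endogenous dynamics under a reachability assumption. We take from them the ideas of growing a certified subset of $I_\star$ and of enforcing endogeneity with a size penalty. Our Lemma 4 plays the role of their restriction lemma.

For general decoders, Efroni et al. (2022b) require nearly deterministic endogenous dynamics. Xie et al. (2023) show that exogenous noise preserves coverability, but their algorithm needs Bellman completeness. That fails for functions of $k$ factors, whose backups can depend on all the exogenous factors. Mhammedi et al. (2024) remove completeness by using resets. Theorem 4 needs none of these assumptions, though it does use the coordinate structure. Wan et al. (2024) and Maran et al. (2026) study models in which the split into endogenous and exogenous parts is known. Guo and Brunskill (2017) select features when the whole state is factored. Amortila et al. (2024) give reductions for general latent dynamics, using hindsight observations or self-predictive models. We know of no earlier gap theorem for the dependence on $d$.

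**Attribute-efficient learning and compression.** Blum et al. (1995) and Bshouty and Hellerstein (1996) make learners attribute-efficient using membership queries, whereas our learner cannot set the factors. David et al. (2016) prove a dichotomy of similar shape for sample compression: a nontrivial compression scheme implies one of logarithmic size.

**Techniques.** Lemma 1 is an interactive version of the stability of compressive maps in Drucker (2015). Our decoy weights serve the purpose of his disguising distributions, and we find them by exponential weights (Freund and Schapire, 1997). The paired decoys follow the supersample construction of Steinke and Zakynthinou (2020). Comparing a column with an independent copy is the idea behind permutation importance (Breiman, 2001). Appendix D uses optimistic maximum likelihood (Liu et al., 2023) and the potential argument of Xie et al. (2023).

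## 6 Conclusion

The logarithmic cost of exogenous factors is not special to tabular MDPs. It holds for every class that admits a rate $d^\alpha$ with $\alpha<1$. Several questions remain.

- *Overhead.* Theorem 1 turns $n$ into $n^2\log d$, because each decoy needs its own replay. Is $n\log d$ possible for every class?
- *Markov distractors.* Our learners tolerate all exogenous laws, and Theorems 1 and 2 ask the same of the given learner. We do not know whether it suffices for that learner to tolerate Markov laws.
- *Computation.* Our results are statistical. Lineup enumerates all candidate sets and averages over $2^{m-1}$ choices of decoys.

## Appendix A: Proof of Proposition 1 (Correctness of Lineup)

The only live factors that any executed policy reads are those in $I$. So all these policies, and each $\pi_t$, are endogenous. The episode count is immediate from the algorithm.

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the rounds before $t$. Within round $t$, let
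$$W=\big(i,(U_j^0,U_j^1)_{j\ne i}\big),\qquad U=U_i^{\sigma_i}.$$
The function $\bar\lambda$ is determined by $W$. Given $(W,U)$, we regard the bits $(\sigma_j)_{j\ne i}$ as internal randomness of the strategy in step 2. Its action probability is then $\bar\lambda(\cdot\,;U)$.

### Step 1: Recordings go unnoticed

**Lemma 2.** With probability at least $1-d^ke^{-T/10}$, we have $\frac1T\sum_tg_t(J_\star)\le1/5$.

**Proof.** For a fixed labeled table $u$, let $P_u=\kappa\,\bar\lambda(\cdot\,;u)$ be the law of $Y$, given $W$, with $u$ in slot $i$. By (2), $\mathbb E_t[f_t(u)\mid W,U]=\mathrm{TV}(P_U,P_u)$. Therefore
$$\mathbb E_t\sum_Jp_t(J)g_t(J)=\mathbb E_t\,\mathrm{TV}(P_U,P_{U'}),$$
where $U'$ is an independent decoy.

The triple $(W,U,U')$ has the same law as $(W,U_i^0,U_i^1)$. With all $2m$ decoys fixed, $\mathrm{TV}(P_{U_i^0},P_{U_i^1})$ is the quantity $\tau_i$ of Lemma 1, and $i$ is uniform. The display is thus at most $\sqrt{2bn/m}\le1/20$.

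Let $\Phi_t=\sum_J\exp\big(\sum_{s\le t}g_s(J)\big)$. Since $e^g\le1+2g$ on $[0,1]$, we have $\mathbb E_t\Phi_t\le e^{1/10}\Phi_{t-1}$, and hence $\mathbb E\Phi_T\le d^ke^{T/10}$. If the conclusion fails, then $\Phi_T>e^{T/5}$. Markov's inequality finishes the proof. ∎

### Step 2: If the true block would go unnoticed, the run succeeds

Call round $t$ *good* if $V(\pi_t)\ge V^\star-3\epsilon/2$.

**Lemma 3.** $\mathbb P_t(t\text{ is good})+\mathbb E_tf_t(J_\star,D^0[J_\star])\ge4/5$.

**Proof.** Extend the transcript to $(y,v)$, where $v$ is the live table of $J_\star$. Given $(W,U)$, the actual run has law $\kappa(y,v)\,\bar\lambda(y;U)$.

Consider a hypothetical run in which slot $i$ has label $J_\star$ and shows those factors live. Since $\mathsf L$ reads its slots one step at a time, this is a valid strategy. Given $W$, its law is $\kappa(y,v)\,\bar\lambda(y;(J_\star,v))$. By (2), the expected total variation distance between the two laws is
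$$\eta:=\mathbb E_tf_t(J_\star,D^0[J_\star]).$$

Let $G$ be the average return of the last $n_\epsilon$ episodes, which is a function of $y$. In the hypothetical run, condition only on $i$ and the labels in the other slots. This is the situation of Definition 2, so $G\ge V^\star-5\epsilon/4$ with probability at least $9/10-1/20$. In the actual run, this event therefore has probability at least $17/20-\eta$.

In the actual run we also have $V(\pi_t)\ge G-\epsilon/4$, except with probability $1/20$. So the round is good with probability at least $4/5-\eta$. ∎

### Step 3: Selection returns only endogenous factors

**Lemma 4 (Restriction lemma for splices).** For each splice $c$ with $K(c)\not\subseteq I_\star$, there is a splice $\tilde c$ such that $K(\tilde c)=K(c)\cap I_\star$ and $\mathbb E_t\Delta_t(\tilde c)=\mathbb E_t\Delta_t(c)$ for every $t$.

**Proof.** The domain $J$ of $c$ has at most $k$ elements, and one of them is mapped to $0$. So some value $l\in\{2,\dots,k+1\}$ is unused. Obtain $\tilde c$ from $c$ by sending $K(c)\setminus I_\star$ to $l$.

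The exogenous columns of $D^0$ are never shown to $\mathsf L$. Hence, given the earlier rounds, the exogenous parts of $D^0,\dots,D^{k+1}$ are i.i.d. They are jointly independent of the function $f_t$ and the endogenous parts of these tables. Permuting them therefore preserves the joint law.

Exchanging the exogenous parts of $D^0$ and $D^l$ turns $D[c]$ into $D[\tilde c]$. Exchanging those of $D^1$ and $D^l$ turns $D[c']$ into $D[\tilde c']$. So each term of $\Delta_t(c)$ has the same conditional mean as the corresponding term of $\Delta_t(\tilde c)$. ∎

The variables $\Delta_t(c)-\Delta_t(\tilde c)$ are martingale differences bounded by $2$ in absolute value, and there are at most $d^k(k+1)^k$ splices. By Azuma's inequality, except with probability $d^k(k+1)^ke^{-T/(800k^2)}$, every $c$ as in Lemma 4 satisfies
$$\frac1T\sum_t\big(\Delta_t(c)-\Delta_t(\tilde c)\big)<\frac1{10k}.$$
Since $|K(\tilde c)|\le|K(c)|-1$, the splice $\tilde c$ then scores strictly higher than $c$ in step 6. Thus any set returned there lies in $I_\star\setminus I$.

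### Concluding the proof

Let $c_\star$ be the splice on $J_\star$ that is identically $0$, so that
$$\Delta_t(c_\star)=f_t(J_\star,D^0[J_\star])-f_t(J_\star,D^1[J_\star]).$$
By (3), $\mathbb E_tg_t(J_\star)\ge\mathbb E_tf_t(J_\star,D^1[J_\star])-1/10$. Together with Lemma 3, this shows that
$$Z_t=\mathbf 1\{t\text{ is good}\}+\Delta_t(c_\star)+g_t(J_\star)\in[-1,3]$$
has $\mathbb E_tZ_t\ge7/10$. So $\frac1T\sum_tZ_t\ge3/5$, except with probability $e^{-T/800}$.

For large $c_0$, the three failure probabilities above sum to at most $\delta/2$. Assume that none of these failures occurs and that the algorithm reaches step 7. The maximizing splice has $K(c)=\varnothing$, so $c'=c$ and its score is zero. Hence $\frac1T\sum_t\Delta_t(c_\star)\le1/10$, and the fraction of good rounds is at least
$$\frac35-\frac1{10}-\frac15=\frac3{10}.$$
With probability at least $1-\delta/2$, step 7 samples a good round and all its estimates are accurate. It then returns a $2\epsilon$-optimal policy. ∎

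## Appendix B: Proof of Theorem 2

Let $\Gamma=(A|\mathcal R|)^{Hn}$ and $m=\Gamma^5$. Let $\mathsf L$ attain $N(d_0,\epsilon)$ and then execute its output for $n_\epsilon$ episodes, with average return $G$. We show $\mathsf L$ a total of $m$ blocks of $k$ columns, padded to $d_0$ columns with constants. Call a strategy *blind* if it reads only rewards.

**Step 1: A blind strategy for each prior.** Fix a finitely supported prior on $\mathcal M$. Let $\theta$ be the optimal value of $M$, rounded down to a multiple of $\epsilon/4$. Draw $M$ from the prior and play uniformly random actions for $n$ episodes. Let $Q$ be the joint law of the resulting table $v$ and of $y=(\text{actions},\text{rewards},\theta)$. The variable $y$ takes at most $5\Gamma/\epsilon$ values.

We compare two runs of $\mathsf L$ against an environment drawn from the prior. In the first, all $m$ blocks are independent simulated draws from the marginal $Q(v)$, so the strategy is blind. In the second, a uniformly chosen block is replaced by the live factors. Let $\lambda\le1$ be the action probability of $\mathsf L$. By (1), the two laws of $(y,v_1,\dots,v_m)$ are
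$$A^{nH}\lambda\prod_jQ(v_j)\cdot Q(y)\qquad\text{and}\qquad A^{nH}\lambda\prod_jQ(v_j)\cdot\frac1m\sum_iQ(y\mid v_i).$$
Under $\prod_jQ(v_j)$, the variables $Q(y\mid v_i)\in[0,1]$ are independent with mean $Q(y)$. So the total variation distance is at most
$$A^{nH}\cdot\frac{5\Gamma}{\epsilon}\cdot\frac1{\sqrt m}\le\frac5{\epsilon\sqrt\Gamma}\le\frac1{20},$$
where we used $\sqrt\Gamma\ge2^{12/\epsilon^2}\ge100/\epsilon$.

Condition the second run on $M$, on the live position, and on the models that generated the simulated blocks. It then takes place in a $d_0$-factor extension of $M$, so $G\ge\theta-5\epsilon/4$ with probability at least $17/20$. The blind run therefore has $G\ge V^\star-3\epsilon/2$ with probability at least $4/5$.

**Step 2: Removing the prior.** There are finitely many deterministic blind strategies. By the minimax theorem, some mixture of them achieves $G\ge V^\star-3\epsilon/2$ with probability at least $4/5$ against every $M\in\mathcal M$. The uniform mixture of its last $n_\epsilon$ policies is then $7\epsilon/4$-optimal with probability at least $3/4$.

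Run this procedure twice. Estimate both values to within $\epsilon/8$ with total failure probability $1/40$, and keep the better policy. This uses $O(n)$ episodes and fails with probability at most $1/16+1/40<1/10$. No factor is read, so the guarantee holds for every $d$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** The factors are independent fair bits, and the reward is $1$ if the action equals the first endogenous factor and $0$ otherwise. Each reward reveals that factor's value. After $O(\epsilon^{-1}\log d)$ episodes, with probability $9/10$, every coordinate that has always agreed with it has error at most $\epsilon$.

For the lower bound, make all $d$ factors independent fair bits, and choose the relevant position uniformly. Fix the observations and the learner's randomness, which are independent of that position. The output is then a function of $n$ binary rewards, so it is one of at most $2^n$ policies. No policy agrees with each of two independent fair bits with probability above $3/4$. Hence the success probability is at most $2^n/d$.

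**Part (b), Step 1: A hypergraph with prescribed growth.** Let $w$ be a power of two with $\max(2,k)\le w\le2^B$. On $w$ vertices, make each $k$-set an edge independently with probability $w^{\alpha-k}$. The expected number of edges is at least $w^\alpha/k^k$. A binomial variable is at least the floor of its mean with probability at least $1/2$.

A fixed set of $j\le w$ vertices spans $X$ edges, where $\mathbb EX\le j^kw^{\alpha-k}\le j^\alpha$. Since $\mathbb Ee^X\le e^{2\mathbb EX}$,
$$\mathbb P\big(X\ge2j^\alpha+3j\ln w\big)\le w^{-3j}.$$
Summing over all nonempty sets gives at most $\sum_{j\ge1}w^{-2j}\le1/3$. So some hypergraph $\mathcal G_w$ has at least $w^\alpha/k^k-1$ edges, while any $j$ of its vertices span at most $2j^\alpha+3Bj$ edges.

Let $\mathcal G$ be the disjoint union of the $\mathcal G_w$. It has fewer than $2^{B+1}$ vertices. Because $\alpha\ge1$, the function $2j^\alpha+3Bj$ is superadditive, so the same upper bound holds in $\mathcal G$.

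**Step 2: The class.** The alphabet is the vertex set of $\mathcal G$, and the actions are its $k$-subsets. For each edge $e$, the environment $M_e$ displays the $k$ vertices of $e$. It pays $1$ for action $e$ and $0$ otherwise.

The first observation contains at most $d$ vertices, including those of $e$. Trying every edge they span takes at most $2d^\alpha+3Bd$ episodes.

For the lower bound, take the power of two $w\in(d/2,d]$. In every episode display the same list of all vertices of $\mathcal G_w$, padded to length $d$ by repetition. For each edge $e$ of $\mathcal G_w$, this is an extension of $M_e$. Choose $e$ uniformly and fix the learner's randomness.

If all its rewards are zero, the learner tries $n$ fixed actions and returns a fixed policy. For $\epsilon<1/2$, that policy is $\epsilon$-optimal for at most one edge. So the learner succeeds for at most $n+1$ edges, which forces $n+1\ge0.9\,(w^\alpha/k^k-1)$. Since $w^\alpha\ge2^{-k}d^\alpha$, the claim follows. ∎

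## Appendix D: Proof of Theorem 4

We construct a lineup learner whose cost is logarithmic in $m$, and then apply Proposition 1. Let $\mathrm{Hel}^2(P,Q)=1-\sum\sqrt{PQ}$, so that $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$.

### D.1 A Potential Lemma

Call a statistic $\phi$ of the history *$C$-coverable* if $\sum_z\sup_\pi\mathbb P_\pi(\phi=z)\le C$.

**Lemma 5.** Let $\pi_1,\dots,\pi_{n_0}$ be policies, and let $\psi_t\in[0,1]$ be functions of one $C$-coverable statistic. If $\sum_{s<t}\mathbb E_{\pi_s}\psi_t^2\le\gamma$ for all $t$, then
$$\sum_t\mathbb E_{\pi_t}\psi_t\le\sqrt{2Cn_0(\gamma+1)\ln(1+n_0)}.$$

**Proof.** Let $P_t$ be the law of the statistic under $\pi_t$. Set $F_t=\sum_{s\le t}P_s$ and $\bar P=\max_tP_t$ pointwise. Omitting terms with $P_t(z)=0$, Cauchy–Schwarz gives
$$\sum_{t,z}P_t\psi_t\le\Big(\sum_{t,z}P_t^2/F_t\Big)^{1/2}\Big(\sum_{t,z}F_t\psi_t^2\Big)^{1/2}.$$
The second sum is at most $n_0(\gamma+1)$. Since $P_t\le\min(\bar P,F_t)$,
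$$\frac{P_t^2}{F_t}\le\frac{2\bar PP_t}{F_t+\bar P}\le2\bar P\ln\frac{F_t+\bar P}{F_{t-1}+\bar P}.$$
The first sum therefore telescopes to at most $2C\ln(1+n_0)$. ∎

### D.2 The Lineup Learner

Suppose the laws $\mu_J$ are known, and fix versions of their one-step conditional laws. A *hypothesis* $E$ selects a slot, a member of $\mathcal M$, and an ordering of its factors. It asserts that $I$ and the selected slot follow that MDP, and that every other slot $j$ independently follows $\mu_{J_j}$. There are at most $m\,k!\,|\mathcal M|$ hypotheses. In the situation of Definition 2, one of them, $E_\star$, is correct and selects slot $i$.

Let $\beta=\ln(10\,m\,k!\,|\mathcal M|)$. In episode $t$, consider the hypotheses whose likelihood is at least $e^{-2\beta}$ times the maximum. Choose the one, $E_t$, with the highest optimal value, and play its optimal policy $\pi_t$. After $n_0$ episodes, return the uniform mixture of the $\pi_t$.

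**Estimation.** Let $\mathcal L_t(E)$ be the likelihood of the first $t-1$ episodes, and let $E(\pi)$ be the trajectory law of $\pi$ under $E$. For each $E$, the process
$$\sqrt{\mathcal L_t(E)/\mathcal L_t(E_\star)}\;\exp\Big(\sum_{s<t}\mathrm{Hel}^2\big(E(\pi_s),E_\star(\pi_s)\big)\Big)\tag{4}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $9/10$ all these processes stay below $e^\beta$. On this event $E_\star$ is always considered, and $\sum_{s<t}\mathrm{Hel}^2(E_t(\pi_s),E_\star(\pi_s))\le2\beta$.

For $0\le h\le H$, let $e_{t,h}$ be the total variation distance between the next-step laws of $E_t$ and $E_\star$, as a function of the history through $a_h$. The case $h=0$ refers to the initial observation. Optimism and a step-by-step coupling give
$$V^\star-V(\pi_t)\le\sum_{h=0}^H\mathbb E_{\pi_t}e_{t,h}.\tag{5}$$

For joint laws $P$ and $Q$ of a pair $(X,X')$, the triangle inequality through $P_XQ_{X'|X}$ and $Q$ gives $\mathbb E_P\mathrm{Hel}^2(P_{X'|X},Q_{X'|X})\le4\,\mathrm{Hel}^2(P,Q)$. Hence
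$$\sum_{s<t}\mathbb E_{\pi_s}e_{t,h}^2\le16\beta.\tag{6}$$

**Removing the dependence on endogenous history.** Fix $h$, and let $\xi$ be the history of all slots other than $i$. A hypothesis that selects the wrong slot predicts slot $i$ from that slot's entire past, so Lemma 5 does not apply directly.

Let $\psi^0$ be the total variation distance between this prediction and the true next-step law of slot $i$. The prediction is given by $\mu_{J_\star}$, so $\psi^0$ is the same function for all hypotheses that select a wrong slot. Let $\mathcal T$ be the set of episodes in which $E_t$ selects a wrong slot. For $t\in\mathcal T$, marginalizing gives $\psi^0\le e_{t,h}$. Applying (6) at the last element of $\mathcal T$, followed by Cauchy–Schwarz, yields
$$\sum_{t\in\mathcal T}\mathbb E_{\pi_t}\psi^0\le\sqrt{n_0(16\beta+1)}.\tag{7}$$

For $t\in\mathcal T$, slot $i$ is an independent component of the next-step law of $E_t$. Replace this component by its true law, and let $\psi_t$ be the total variation distance of the result from the true next-step law. For $t\notin\mathcal T$, set $\psi_t=e_{t,h}$. Then $\psi_t$ is a function of $(x_h,a_h,\xi)$, and the triangle inequality gives
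$$e_{t,h}\le\psi_t+\mathbf 1\{t\in\mathcal T\}\psi^0,\qquad\psi_t\le2e_{t,h}.\tag{8}$$

**Coverable classes.** The law of $\xi$ does not depend on the policy. Given $\xi$, any policy acts as a policy of the endogenous MDP. So $(x_h,a_h,\xi)$ is $C$-coverable. By (6) and (8), Lemma 5 applies with $\gamma=64\beta$. Combining it with (5), (7) and (8) gives
$$\frac1{n_0}\sum_t\big(V^\star-V(\pi_t)\big)=O\Big(H\sqrt{C\beta\ln(1+n_0)/n_0}\Big).\tag{9}$$

**Factored classes.** Write $\psi_t=\mathrm{TV}(P,P')$, where $P$ is the true next-step law. Discard the slots selected by neither $E_t$ nor $E_\star$, which are a common independent component. At most $2k+1$ coordinates remain, counting the reward. The law $P'$ is a product over them. So is $P$, except within a wrongly selected slot. With $P^\otimes$ the product of the marginals of $P$,
$$\psi_t\le\mathrm{TV}(P,P^\otimes)+\sum_j\mathrm{TV}(P_j,P'_j).$$

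Each marginal term is at most $\psi_t$. The first term is at most $(2k+2)\psi_t$, by the triangle inequality through $P'$. The first term depends only on $\xi$. Each other term depends only on $\xi$, $a_h$ and at most $2q$ endogenous factors.

Thus every term is a function of one of at most $k^{2q}$ statistics, each of which is $S^{2q}A$-coverable. For each of the at most $2k+2$ terms, group the episodes by statistic and apply Lemma 5 to each group with $\gamma=O(k^2\beta)$. Summing over groups by Cauchy–Schwarz gives (9) with $C=(kS)^{2q}A$ and an extra factor $O(k^2)$.

In both cases take $m=\lceil800b(n_0+n_\epsilon)\rceil$. Since $m$ enters $\beta$ only logarithmically, we obtain an $(n_0,\epsilon)$-lineup learner with $n_0=\widetilde O(\mathrm{poly}(k)H^2C\Lambda/\epsilon^2)$.

### D.3 Concluding the Proof

Let $\delta'=1/(40(k+1))$. Before each call to Lineup, play action 1 for $\lceil200\,n\ln(k!|\mathcal M|/\delta')\rceil$ episodes. Under this policy, consider the trajectory laws of ordered $(k-|I|)$-tuples of factors of members of $\mathcal M$. There are at most $k!|\mathcal M|$ of them, and one is $\rho_{J_\star}$. For each $J$, let $\mu_J$ be the one that maximizes the likelihood of the observed columns $J$.

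The argument for (4) gives $\mathrm{Hel}^2(\mu_{J_\star},\rho_{J_\star})\le1/(200n)$ with probability at least $1-\delta'$. Squared Hellinger distance is subadditive over products, so (3) holds. Decoys can now be simulated without using episodes. Applying Proposition 1 with parameter $\delta'$, the at most $k+1$ calls succeed with probability at least $19/20$. They use $O(\mathrm{poly}(k)\,n\,(\Lambda+\log d))$ episodes. Halving $\epsilon$ proves both bounds for finite classes.

For the class of all factored MDPs of in-degree $q$, round the conditional probabilities to a grid. This gives a finite class with $\Lambda\le\mathrm{poly}(k,S^q,A,H,|\mathcal R|)\log(2/\zeta)$. It approximates every member to within $\zeta$ in total variation per episode, under every policy.

Run the learner for this finite class. Its episode count is polylogarithmic in $1/\zeta$, so we can choose $\zeta\le\epsilon$ with $\zeta$ times that count at most $1/20$, and with $1/\zeta$ polynomial in $\log d$ and the parameters of part (b). By coupling, the learner returns a $3\epsilon$-optimal policy for the true environment with probability at least $9/10$. The resulting bound is polynomial in those parameters and polylogarithmic in $d$. Theorem 1 then applies with a polynomial $d_0$ and reduces the dependence to $\log d$. ∎
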